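# Scaffolding Sets Without a Representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A collection of sets *scaffolds* a probability function $p^*$ if every predictor that is multi-calibrated on the collection is close to $p^*$. The construction of Burhanpurkar, Deng, Dwork and Zhang starts from a representation learned from labels. We determine, up to constant factors, how well $K\le e^d$ sets can do when they are chosen without labels and $p^*$ is a Hölder function of a few unknown directions of a $d$-dimensional Gaussian input. At a fixed calibration tolerance $\alpha$, the guarantee is trivial until there are $\exp(\Theta(\sqrt d))$ sets. The error then falls to a power of $1/\log(1/\alpha)$, and it remains of that order all the way to $e^d$ sets. For disjoint sets the fall does not occur.

## 1 Introduction

Multi-calibration [2] asks a predictor to be calibrated on every member of a collection of possibly intersecting sets. Burhanpurkar, Deng, Dwork and Zhang [1] proposed designing the collection so that this requirement forces the predictor to be close to the true probability $p^*$. They called such a collection *scaffolding sets*. Their main examples have the form $p^*(x)=w(Wx)$, where $W$ is the narrow first layer of a neural network. They estimate $W$ from labeled data and cut the estimated representation space into disjoint cells. An $\alpha$-multi-calibrated predictor then has squared error $O(\alpha^2)$, plus estimation and discretization terms.

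Two features of this construction stand out. It uses labels only to find the representation, and it never uses the ability of multi-calibration to handle intersecting sets. This suggests a question: *can overlap take the place of a learned representation, and how many sets does it take?*

**Our Contributions.** We answer this question for Gaussian inputs, $W$ of fixed rank, and $\beta$-Hölder $w$.

1. **The optimal error.** Let $K\le e^d$ and $A=\min\{\log(1/\alpha),\log K\}$. The best squared error that $K$ sets chosen without labels can guarantee is of order
$$\min\left\{1,\ \frac{\log\big(2+\sqrt{dA}/\log K\big)}{A}\right\}^{\beta}.$$
Random Euclidean balls attain it for all $p^*$ simultaneously. The lower bound allows arbitrary measurable sets and includes $\alpha=0$.

2. **Two thresholds and a plateau.** For small $\alpha$, the error behaves as follows, with constants independent of $\alpha$ and $d$.

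| $\log K$ | Best guaranteed squared error |
|---|---|
| at most $\alpha\sqrt d$ | $\Theta(1)$ |
| between $\sqrt{d\log(1/\alpha)}$ and $d$ | $\Theta\big((\log(1/\alpha))^{-\beta}\big)$ |
| $\Theta(d\log(1/\alpha))$, necessary and sufficient | $\Theta(\alpha^2)$ |

3. **Overlap is essential.** Disjoint sets leave a constant error for all $K\le e^d$, even under exact calibration.

4. **Labels and sets do not reinforce each other.** With $n$ labels, one can either ignore them or learn from them. In the high-dimensional regime, no method beats the better of these two options by more than a factor $O(\log(2+n/d))$.

### 1.1 Additional Related Work

The closest follow-up to [1] is by Globus-Harris et al. [3]. They show that multi-calibration implies Bayes optimality exactly when a weak learning condition holds. That criterion concerns a given collection and a given distribution, whereas we optimize over collections of a given size that must serve a whole class. For single-index models with *monotone* links, calibration and multi-accuracy against linear functions already yield accuracy [4, 5]; see also [6]. Our links need not be monotone. Recent minimax results such as [7] concern the cost of attaining multi-calibration on a given collection.

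Partitions chosen before the task is known correspond to one-way communication [8], and Hu et al. [9] give worst-case optimal bounds on their size in terms of dual VC dimension. Our bounds for partitions are in that spirit and serve as a baseline. Work on fixed features [10, 11] bounds the dimension needed for linear approximation. Our case $\alpha=0$ resembles those bounds, but dimension alone does not account for the dependence on $\alpha$.

The scales $\sqrt d$ and $d$ both appear in Chakrabarti and Regev's analysis of Gap-Hamming [12]. They note that rectangles of measure $e^{-\Theta(\sqrt d)}$ can bias an inner product. They also prove that most projections of a set of measure $e^{-\delta d}$ are close to mixtures of shifted Gaussians. This is the qualitative reason for the plateau. We need a version with errors as small as $e^{-d}$, which we obtain from Beckner's inequality. Rao and Yehudayoff [13] prove related Fourier bounds on the cube.

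We borrow several other ideas: positive random features [14], the link between multi-calibration and covariate shift [15], moment matching in a hidden direction [16], the use of Talagrand's comparison theorem for moments of sub-Gaussian vectors [17], and outlier removal [18]. The tilt in Lemma 12 is a standard mean-field device.

## 2 Preliminaries

### 2.1 Notation

Fix $r\in\mathbb N$, $\beta\in(0,1]$ and $L>0$, and let $d\ge\max\{r,2\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide constants depending only on $r,\beta,L$. The letter $C$ denotes a universal constant whose value may change.

Let $\gamma=N(0,I_d)$ and $X\sim\gamma$. Integrals and norms of functions are taken with respect to $\gamma$ unless stated otherwise. We write $h_j$ for the orthonormal Hermite polynomials and $f^{=j}$ for the degree-$j$ Hermite component of $f$. The density of $N(\xi,I_d)$ with respect to $\gamma$ is $e_\xi(x)=e^{\xi\cdot x-|\xi|^2/2}$. For unit vectors $\theta,\theta'$,
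$$e_{t\theta}(x)=\sum_{j\ge0}\frac{t^j}{\sqrt{j!}}h_j(\theta\cdot x),\qquad \int h_j(\theta\cdot x)h_j(\theta'\cdot x)=(\theta\cdot\theta')^j .$$
A random vector $U$ is *sub-Gaussian* if $\|v\cdot U\|_{\psi_2}\le C|v|$ for all $v$.

**Data Generation Model.** Labels satisfy $Y\in\{0,1\}$ and $\mathbb E[Y\mid X]=p^*(X)$. The function $p^*$ belongs to the class $\mathcal P$ of maps $x\mapsto w(Wx)$ with
$$W\in\mathbb R^{r\times d},\quad WW^\top=I_r,\quad w:\mathbb R^r\to[0,1],\quad |w(z)-w(z')|\le L|z-z'|^\beta .$$
After whitening, this includes the Gaussian models of [1, Sections 4.2 and 4.3].

### 2.2 Multi-calibration

**Definition 1** ([1])**.** A measurable $\hat p:\mathbb R^d\to[0,1]$ is *$\alpha$-multi-calibrated* on $\mathcal S$ if, for each $S\in\mathcal S$ of positive measure,
$$\big|\mathbb E[Y-\hat p(X)\mid \hat p(X),\,X\in S]\big|\le\alpha\quad\text{almost surely.}$$

Much later work weights each violation by its probability. Our lower bounds apply to that weaker requirement too. Our upper bound for balls uses the conditional form above.

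### 2.3 Problem setup

Let $\operatorname{err}_\alpha(\mathcal S,p^*)$ be the supremum of $\|\hat p-p^*\|_2^2$ over all $\hat p$ that are $\alpha$-multi-calibrated on $\mathcal S$.

**Definition 2.** The *scaffolding risk* is
$$\mathcal R_n(K,\alpha)=\inf\ \sup_{p^*\in\mathcal P}\ \mathbb E\operatorname{err}_\alpha(\mathcal S,p^*).$$
The infimum is over measurable randomized methods that see $n\ge0$ independent labeled examples and output a collection $\mathcal S$ of at most $K$ Borel sets.

Methods may depend on $\gamma$, so unlabeled data are free. Throughout, $K\ge3$, $0\le\alpha\le1/e$, and $d/0=\infty$. Put
$$A=\min\{\log(1/\alpha),\log K\},\qquad \kappa(b,\ell)=1+\frac{b}{\log(2+\sqrt{db}/\ell)},\qquad \kappa=\kappa(A,\log K).$$
Changing $b$ and $\ell$ by constant factors changes $\kappa(b,\ell)$ by at most a constant factor.

## 3 Main Results

**Theorem 1.** *Let $K\le e^d$.*

*(i) If $0\le n\le d$, then $\mathcal R_n(K,\alpha)\asymp\kappa^{-\beta}$.*

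*(ii) If $1\le n\le\min\{K^2,d^{1+\beta/r}\}$, then*
$$\alpha^2+\min\Big\{\kappa^{-\beta},\frac dn\Big\}\ \lesssim\ \mathcal R_n(K,\alpha)\ \lesssim\ \alpha^2+\min\Big\{\kappa^{-\beta},\frac dn\log\Big(2+\frac nd\Big)\Big\}.$$
*The lower bound holds for every $n$.*

**Theorem 2.** *A method that outputs at most $e^d$ pairwise disjoint sets has worst-case expected error $\gtrsim\min\{1,d/n\}$, even when $\alpha=0$.*

**Corollary 3.** *Let $n\le d$ and $\alpha>0$.*

*(a) If $\log K\le\alpha\sqrt d$, then $\mathcal R_n(K,\alpha)\asymp1$.*

*(b) If $\sqrt{d\log(1/\alpha)}\le\log K\le d$, then $\mathcal R_n(K,\alpha)\asymp(\log(1/\alpha))^{-\beta}$.*

*(c) There are $C_0,\alpha_0>0$, depending only on $r,\beta,L$, such that for $\alpha\le\alpha_0$ the least $K$ with $\mathcal R_n(K,\alpha)\le C_0\alpha^2$ satisfies $\log K\asymp d\log(1/\alpha)$.*

This section proves the label-free upper bound. Section 4 proves the lower bound, and Section 5 completes the three statements.

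### 3.1 Algorithm Description

Let $\rho^2=(\log K)/(96d)$ and $H=K^{1/8}$. The density of $N(\rho z,(1-\rho^2)I_d)$ with respect to $\gamma$ is
$$Q(x,z)=(1-\rho^2)^{-d/2}\exp\Big(\frac{2\rho\, x\cdot z-\rho^2|x|^2-\rho^2|z|^2}{2(1-\rho^2)}\Big).$$

> **Algorithm 1: Random Balls**
>
> **Input:** The dimension $d$ and a budget $K\le e^d$.
>
> **Step 1:** For $i=1,\dots,K-1$, independently draw $z_i\sim\gamma$ and $s_i$ uniform on $[0,H]$.
>
> **Step 2:** Let $S_i=\{x:Q(x,z_i)>s_i\}$, a possibly empty ball centered at $z_i/\rho$.
>
> **Step 3:** Output $\mathcal S=\{\mathbb R^d,S_1,\dots,S_{K-1}\}$.

Mixtures of these balls reproduce every small shift of the population.

**Lemma 4.** *Let $d^3\le K\le e^d$ and $T=(\log K)/(96\sqrt d)$. With probability at least $0.9$, for every $|\xi|\le T$ there is a nonnegative combination $F_\xi$ of the $1_{S_i}$ with $\|F_\xi-e_\xi\|_1\le CK^{-1/16}$.*

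*Proof.* If $z\sim N(\xi/\rho,I)$ and $x\mid z\sim N(\rho z,(1-\rho^2)I)$, then $x\sim N(\xi,I)$. Hence $e_\xi(x)=\int e_{\xi/\rho}(z)Q(x,z)\,d\gamma(z)$. Define
$$F_\xi(x)=\frac H{K-1}\sum_i\min\{e_{\xi/\rho}(z_i),H\}\,1_{S_i}(x).$$
Then $\mathbb EF_\xi(x)=\int\min\{e_{\xi/\rho}(z),H\}\min\{Q(x,z),H\}\,d\gamma(z)$.

For $s,t\ge0$ we have $0\le st-\min\{s,H\}\min\{t,H\}\le(s^3+t^3)/H$. Gaussian integration gives
$$\int e_{\xi/\rho}^3=e^{3|\xi|^2/\rho^2}\le K^{1/16},\qquad \iint Q^3=(1-\rho^2)^{-d}(1-4\rho^2)^{-d/2}\le e^{6\rho^2d}=K^{1/16}.$$
Therefore $\|\mathbb EF_\xi-e_\xi\|_1\le2K^{-1/16}$.

Now fix $x$, and let $\hat P$ be the empirical law of the pairs $(z_i,s_i)$. Then
$$F_\xi(x)=H\int_0^H\hat P\{(z,s):e_{\xi/\rho}(z)>t,\ Q(x,z)>s\}\,dt.$$
As $\xi$ and $t$ vary, these events are halfspaces in $z$ intersected with one fixed set. Their VC dimension is at most $d+1$, so their expected uniform deviation is at most $C\sqrt{d/K}$ [19, Theorem 8.3.23]. Thus
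$$\mathbb E\sup_\xi|F_\xi(x)-\mathbb EF_\xi(x)|\le CH^2\sqrt{d/K}\le CK^{-1/12}.$$
Integrate over $x$ and apply Markov's inequality. ∎

### 3.2 Accuracy Analysis

**Theorem 5.** *With probability at least $0.9$, the output of Algorithm 1 satisfies $\operatorname{err}_\alpha(\mathcal S,p^*)\lesssim\kappa^{-\beta}$ for all $p^*\in\mathcal P$ and all $\alpha$.*

By Lemma 4, a multi-calibrated predictor stays nearly unbiased under small shifts. The Taylor coefficients of its bias, as a function of the shift, are the Hermite coefficients of its residual. These can be controlled up to degree about $\kappa$, and smoothness handles the higher degrees.

*Proof.* We use the following lemma, proved in the appendix.

**Lemma 6.** *Let $k\ge1$ be an integer, $\Lambda\ge2$, and $\|\Delta\|_2\le1$. Suppose $|\int\Delta e_\xi|\le\Lambda^{-2k}$ whenever $|\xi|\le\sqrt k/\Lambda$. Then $|\int\Delta\, h_j(\theta\cdot x)|\le(18/\Lambda)^k$ for all unit $\theta$ and all $j\le k$.*

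The error is at most $1$, so we may assume that $\kappa$ exceeds a large constant depending on $r$. Then $A$ is large. Also $K\ge d^3$, since otherwise $A\le3\log d$ and $\sqrt{dA}/\log K\ge\sqrt d/(3\log d)$, which give $\kappa\le C$.

Work on the event of Lemma 4. Let $\hat p$ be $\alpha$-multi-calibrated and put $\Delta=p^*-\hat p$. We have $|\Delta|\le1$ and $|\int_{S_i}\Delta|\le\alpha\gamma(S_i)$. Since $F_\xi$ has nonnegative coefficients,
$$\Big|\int\Delta e_\xi\Big|\le\alpha\|F_\xi\|_1+\|F_\xi-e_\xi\|_1\le Ce^{-A/16}\le e^{-A/32}\qquad(|\xi|\le T).$$
Choose
$$\Lambda=96\sqrt r\,\big(2+\sqrt{dA}/\log K\big),\qquad k=\lfloor A/(64\log\Lambda)\rfloor\asymp\kappa .$$
Then $\sqrt k/\Lambda\le T$ and $e^{-A/32}\le\Lambda^{-2k}$, so Lemma 6 applies.

Write $p^*(x)=w(Wx)$ and $\Delta_W(z)=\mathbb E[\Delta(X)\mid WX=z]$. The component $\Delta_W^{=j}$ corresponds to a symmetric tensor $B_j$ on $\mathbb R^r$ whose Euclidean norm is $\|\Delta_W^{=j}\|_2$. It satisfies $\langle B_j,v^{\otimes j}\rangle=\int\Delta\,h_j(v\cdot Wx)$ for unit $v$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal [20]. So for $j\le k$, every entry of $B_j$ is at most $(18/\Lambda)^k$ in absolute value, and
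$$\sum_{j\le k}\|\Delta_W^{=j}\|_2^2\le(k+1)r^k(18/\Lambda)^{2k}\le4^{-k}.$$

For the higher degrees, let $Z,Z'$ be standard Gaussians in $\mathbb R^r$ with correlation $e^{-1/k}$. Then
$$\sum_{j>k}\|w^{=j}\|_2^2\le2\sum_j(1-e^{-j/k})\|w^{=j}\|_2^2=\mathbb E(w(Z)-w(Z'))^2\le L^2(2r/k)^\beta .$$
Calibration on $\mathbb R^d$ gives $|\int\Delta\hat p|\le\alpha\le e^{-k}$. Consequently
$$\|\Delta\|_2^2=\langle\Delta_W,w\rangle-\int\Delta\hat p\le2^{-k}+L(2r/k)^{\beta/2}\|\Delta\|_2+e^{-k},$$
and $\|\Delta\|_2^2\lesssim k^{-\beta}$. ∎

## 4 The Limits of Scaffolding

**Theorem 7.** *For all $K\ge3$ and $n\ge0$,*
$$\mathcal R_n(K,\alpha)\gtrsim\alpha^2+\min\{(K^{C/d}\kappa)^{-\beta},\,d/n\}.$$

### 4.1 Hidden frequencies

The hard instances are built from the waves $\psi_\xi(x)=\cos(\xi\cdot x)$. For $\omega\ge1$, let $\mu$ be the uniform law on the cube $[-\omega/\sqrt d,\omega/\sqrt d]^d$. We verify in the appendix that
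$$\gamma(|\psi_\xi|\le\tau)\le2\tau\qquad\text{for all }\xi\text{ and }\tau\ge0.\tag{1}$$

Call $\xi$ *hidden from* $\mathcal S$ if some measurable $\varphi:\mathbb R^d\to[0,1]$ satisfies
$$\int\varphi\ge\frac1{20},\qquad\Big|\int_S\varphi\psi_\xi\Big|\le\alpha\int_S\varphi\quad\text{for all }S\in\mathcal S.\tag{2}$$
By weak-* compactness, this condition is closed jointly in $\xi$ and the indicators $1_S\in L^1$. In particular it is measurable.

**Proposition 8.** *If $\omega^2\ge CK^{C/d}\kappa$ and $|\mathcal S|\le K$, the frequencies not hidden from $\mathcal S$ have $\mu$-measure less than $e^{-d}$.*

The function $\varphi$ describes a region on which a predictor can answer $1/2$ without violating calibration. The exceptional frequencies are so rare that steering them toward the true one takes order $d$ bits of information.

*Proof of Theorem 7.* The pair $p^*\equiv1/2$, $\hat p\equiv1/2+\alpha$ gives $\mathcal R_n\ge\alpha^2$. For the other term, take $\omega^2=CK^{C/d}\kappa$, draw $\xi\sim\mu$, and set
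$$p^*=\frac12+a\psi_\xi,\qquad a=\min\Big\{\frac{\min\{1,L\}}{2\omega^\beta},\ \frac14\sqrt{\frac dn}\Big\}.\tag{3}$$
Since $|\xi|\le\omega$ and $|\cos s-\cos t|\le2|s-t|^\beta$, we have $p^*\in\mathcal P$.

Each example has KL divergence at most $4a^2$ from an example with a fair coin as its label. So the mutual information between $\xi$ and the output $\mathcal S$ is at most $4na^2\le d/4$. If $\xi$ and $\mathcal S$ were independent, $\xi$ would fail to be hidden with probability at most $e^{-d}$. Fano's inequality therefore gives
$$\mathbb P(\xi\text{ is not hidden from }\mathcal S)\le\frac{d/4+\log2}{d}\le0.6.\tag{4}$$

Suppose $\xi$ is hidden. Since $\gamma$ is atomless, Lyapunov's convexity theorem [21] gives a set $\Omega'$ whose indicator has the same integrals as $\varphi$ against the finitely many functions $1$, $1_S$ and $1_S\psi_\xi$. Let $\hat p=1/2$ on $\Omega'$ and $\hat p=p^*$ elsewhere.

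By (1), the level set $\{\hat p=1/2\}$ equals $\Omega'$ up to a null set. The residual vanishes off $\Omega'$, so $\hat p$ is $\alpha$-multi-calibrated by (2). By (1) again, $|\psi_\xi|>1/80$ on a part of $\Omega'$ of measure at least $1/40$. Hence $\|\hat p-p^*\|_2^2\ge10^{-6}a^2$. ∎

### 4.2 Finding the region

A *window* is a measurable function $u$ such that, for some unit vector $\theta$,
$$\tfrac13e^{-(\theta\cdot x)^2/2}\le u(x)\le\tfrac12\quad\text{for all }x.$$
Every window has $\int u\ge1/(3\sqrt2)$ and $\gamma(u\le\tau)\le3\tau$. We need two lemmas. The first is proved in Section 4.3. The second, a variant of outlier removal [18], is proved in the appendix.

**Lemma 9.** *Let $1\le b\le\ell$ with $\ell$ an integer, and let $\omega^2\ge Ce^{8\ell/d}\kappa(b,\ell)$. Let $\mathcal F$ consist of fewer than $e^\ell/2$ nonzero bounded functions, each with $\|f\|_\infty\le e^\ell\|f\|_1$. Every set $G$ with $\mu(G)\ge e^{-d}$ contains a $\xi$ for which some window $u$ satisfies*
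$$\Big|\int fu\psi_\xi\Big|\le e^{-b}\int|f|u\qquad\text{for all }f\in\mathcal F.$$

**Lemma 10.** *Let $|\mathcal S|\le K$ and $M=CK^3$. There is a set $\Omega$ with $\gamma(\Omega)\ge3/4$ such that $\|F\|_\infty^2\le M\|F\|_2^2$ for every $F$ in $V=\operatorname{span}\{1_{S\cap\Omega}:S\in\mathcal S\}$.*

*Proof of Proposition 8.* It suffices to find a hidden frequency in each $G$ with $\mu(G)\ge e^{-d}$. Take $\Omega,V,M$ from Lemma 10, and let $\ell=\lceil\log(400M^3)\rceil$, which is of order $\log K$. Each $F\in V$ satisfies $\|F\|_\infty\le M\|F\|_1$. Each window satisfies $\int_\Omega u\ge1/(3\sqrt2)-1/8\ge1/10$.

*Case $\alpha\ge1/K$.* Apply Lemma 9 with $b=A=\log(1/\alpha)$ to the nonzero functions $1_{S\cap\Omega}$. Then $\varphi=u1_\Omega$ satisfies (2).

*Case $\alpha<1/K$.* Now $\kappa$ is of order $\kappa(\ell,\ell)$. Apply Lemma 9 with $b=\ell$ to an orthonormal basis of $V$. This gives $\xi\in G$ and a window $u$ with
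$$\Big|\int Fu\psi_\xi\Big|\le\sqrt Ke^{-\ell}\|F\|_2\qquad(F\in V).$$
We remove this remaining bias exactly. Let $\tau=1/(10M)$ and $E=\{u>\tau,\ |\psi_\xi|>\tau\}$. Then $\gamma(E^c)\le5\tau=1/(2M)$, so $\int_EF^2\ge\|F\|_2^2/2$ on $V$. Hence there is $F_0\in V$ with
$$\int_EF_0F=\int Fu\psi_\xi\qquad(F\in V).$$
Taking $F=F_0$ gives $\|F_0\|_2\le2\sqrt Ke^{-\ell}$, and so $\|F_0\|_\infty\le2\sqrt{KM}e^{-\ell}\le\tau^2/2$. Define
$$\varphi=1_\Omega\,(u-1_EF_0/\psi_\xi).$$
On $\Omega$ it lies between $u/2$ and $3u/2$. Thus $0\le\varphi\le1$ and $\int\varphi\ge1/20$. Taking $F=1_{S\cap\Omega}$ shows that $\int_S\varphi\psi_\xi=0$ for every $S\in\mathcal S$. ∎

### 4.3 Finding the window

On the plateau a constant window suffices, by the following estimate.

**Lemma 11.** *If $\|f\|_1=1$, $\|f\|_\infty\le e^\ell$ and $1\le b\le\ell$, then*
$$\mu\Big\{\xi:\Big|\int f\psi_\xi\Big|>e^{-b}\Big\}\le e^{3\ell}(32b/\omega^2)^{d/2}.$$

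*Proof.* Let $F$ be $f$ times the Gaussian density, and let $\hat F(\xi)=\int F(x)e^{i\xi\cdot x}dx$. Norms of $F$ refer to Lebesgue measure. For $q\ge2$ with conjugate exponent $p$, Beckner's inequality [22] states that
$$\int|\hat F|^q\,d\xi\le(2\pi)^d\,(p^{q/p}/q)^{d/2}\,\|F\|_p^q .$$
Here $p^{q/p}\le e$. Since $\|F\|_1=1$, we also have $\|F\|_p^q\le\|F\|_\infty\le e^\ell(2\pi)^{-d/2}$. Take $q=2+d/b$. By Markov's inequality, the set $\{|\hat F|>e^{-b}\}$ has volume at most $e^{\ell+2b+d}(2\pi eb/d)^{d/2}$. Divide by the volume $(4\omega^2/d)^{d/2}$ of the cube, and use $\pi e^3/2<32$. ∎

Before the plateau we need three more lemmas, all proved in the appendix. The first says that every large set of frequencies, once recentered, carries a well-spread law of directions. The second bounds inner products under such laws. The third cancels the low-degree part of a wave.

**Lemma 12.** *If $\mu(G)\ge e^{-d}$, there are $\bar\xi\in\mathbb R^d$ and a probability measure $\nu$ on $G$ with the following property. For $\xi\sim\nu$, we can write $\xi=\bar\xi+\lambda\theta$, where $\lambda\ge\omega/100$, $|\theta|=1$, and $\sqrt d\,\theta$ is sub-Gaussian.*

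**Lemma 13.** *Let $1\le\ell\le d$. Let $U,U'$ be independent random vectors in $\mathbb R^d$, each with density at most $e^\ell$ relative to some sub-Gaussian law. Then $\|U\cdot U'\|_q\le C(\sqrt{qd}+\ell)$ for $1\le q\le2\ell$.*

**Lemma 14.** *For an integer $m\ge1$ and $\lambda\ge\pi\sqrt{2m}$, there is a function $v_\lambda$, continuous in $(\lambda,z)$, with $\frac13e^{-z^2/2}\le v_\lambda(z)\le\frac12$, such that $v_\lambda(z)e^{i\lambda z}$ is orthogonal under $N(0,1)$ to all polynomials of degree less than $m$.*

*Proof of Lemma 9.* Normalize so that $\|f\|_1=1$ for each $f\in\mathcal F$. Put $\Gamma=\sqrt{db}/\ell$. We choose universal constants in the order $C_1$, $C_2$, $\Gamma_0$, and then the constant in the hypothesis on $\omega$.

If $\Gamma\le\Gamma_0$, that hypothesis gives $\omega^2\ge32e^2be^{8\ell/d}$. By Lemma 11 and a union bound, $u\equiv1/2$ works outside a set of measure less than $e^{-d}$.

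Suppose $\Gamma>\Gamma_0$. Since $b\le\ell$, we have $\ell\le d$ and $\ell^2/d\le b$. Set
$$m=\lceil C_2b/\log\Gamma\rceil,\qquad\sigma=\ell/\sqrt{md}\le\sqrt{\log\Gamma}/\Gamma .$$
For large $\Gamma_0$ we have $m\le b\le\ell$ and $m\le2C_2\kappa(b,\ell)$. Draw $\xi=\bar\xi+\lambda\theta$ from the law $\nu$ of Lemma 12. The hypothesis on $\omega$ ensures $\lambda\ge\pi\sqrt{2m}$, so $u(x)=v_\lambda(\theta\cdot x)$ is a window.

We claim that, for each $f$, each of the bounds
$$\int|f|u\ge e^{-C_1b},\qquad\Big|\int fu\,e^{i\xi\cdot x}\Big|\le e^{-(C_1+1)b}\tag{5}$$
fails with $\nu$-probability less than $e^{-\ell}$. A union bound then proves the lemma.

*The first bound.* Suppose the event $B=\{\int|f|(\theta\cdot x)^2>t\}$ has $\nu(B)\ge e^{-\ell}$. Apply Lemma 13 with $q=2$ to $\sqrt d\,\theta$ conditioned on $B$ and to a vector with law $|f|\gamma$. It gives $t\le C(1+\ell^2/d)\le Cb$. Thus $\int|f|(\theta\cdot x)^2\le Cb$ except with probability less than $e^{-\ell}$. Jensen's inequality and the lower bound on $u$ give the claim, with $C_1$ independent of $C_2$.

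*The second bound.* Let $t=e^{-(C_1+1)b}$, and suppose the event $B$ on which this bound fails has $\nu(B)\ge e^{-\ell}$. Absorb the center into $f$ by setting $\tilde f=fe^{i\bar\xi\cdot x}$. For $\xi\in B$, let $g_\xi(z)$ be $v_\lambda(z)e^{i\lambda z}$ times the unit complex number that makes $\int\tilde f(x)g_\xi(\theta\cdot x)$ positive. Put $\bar g(x)=\mathbb E[g_\xi(\theta\cdot x)\mid B]$. Then $\int\tilde f\bar g\ge t$, and $\bar g$ has no components of degree less than $m$.

Let $\xi,\xi'$ be independent draws from $\nu$ conditioned on $B$. Write $\hat g_\xi(j)$ for the Hermite coefficients of $g_\xi$. By Cauchy–Schwarz and independence,
$$\|\bar g^{=j}\|_2^2=\mathbb E\big[\hat g_\xi(j)\overline{\hat g_{\xi'}(j)}(\theta\cdot\theta')^j\big]\le\mathbb E|\hat g_\xi(j)|^2\,\big(\mathbb E|\theta\cdot\theta'|^{2j}\big)^{1/2}.$$
Since $\sum_j|\hat g_\xi(j)|^2\le1$, another application of Cauchy–Schwarz gives
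$$t^2\le\sum_{j\ge m}\|\tilde f^{=j}\|_2^2\,\big(\mathbb E|\theta\cdot\theta'|^{2j}\big)^{1/2}.\tag{6}$$

Gaussian hypercontractivity [23] states that $\sum_js^j\|\tilde f^{=j}\|_2^2\le\|\tilde f\|_{1+s}^2$ for $0\le s\le1$. The right side is at most $e^{2s\ell}$. For $j\le\ell$, taking $s=j/\ell$ gives $\|\tilde f^{=j}\|_2^2\le(e^2\ell/j)^j$. In the same range, Lemma 13 gives
$$\big(\mathbb E|\theta\cdot\theta'|^{2j}\big)^{1/2}\le\big(C(\sqrt{j/d}+\ell/d)\big)^j.$$
So for $m\le j\le\ell$, the $j$-th term of (6) is at most $(C(\sigma+\sigma^2))^j$.

Because $|\theta\cdot\theta'|\le1$ and $\|\tilde f\|_2^2\le e^\ell$, the terms with $j>\ell$ total at most $e^\ell(C\sqrt{\ell/d})^\ell\le(C\sigma)^\ell$. For large $\Gamma_0$ we obtain
$$t^2\le(C\sigma)^m\le\Gamma^{-m/2}\le e^{-C_2b/2}.$$
This is a contradiction if $C_2=4(C_1+2)$. ∎

## 5 The Power of Overlap and of Labels

### 5.1 Disjoint sets

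*Proof of Theorem 2.* Add the complement of the union to obtain a partition. The predictor that reports the mean of $p^*$ on each cell is exactly multi-calibrated. There are at most $e^d+1$ cells, so the cells of measure at least $e^{-d-1}$ cover at least half of the space. Call these cells heavy.

Apply Lemma 11 to their normalized indicators, with $b=3$, $\ell=d+1$, and $\omega$ a large universal constant. Outside a set of frequencies of measure $e^{-d}$, the mean of $\psi_\xi$ on every heavy cell is at most $1/16$ in absolute value.

Choose $p^*$ as in (3). The argument for (4) shows that this event has probability at least $0.4$ when the partition is built from $n$ examples. By (1), $|\psi_\xi|>1/8$ on a part of the heavy cells of measure at least $1/4$. On this event the squared error is at least $a^2/1024\gtrsim\min\{1,d/n\}$. ∎

### 5.2 Learned partitions and fine partitions

We use the principle behind the accuracy analysis of [1]. If $\mathcal S$ is a partition and $g$ is constant on its cells, then
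$$\operatorname{err}_\alpha(\mathcal S,p^*)\le2\alpha^2+2\|p^*-g\|_2^2.\tag{7}$$
Indeed, the conditional expectation of $p^*$ given $\hat p$ and the cell is within $\alpha$ of $\hat p$, and it is at least as close to $p^*$ in $L^2$ as $g$ is.

*Proof of Theorem 1.* Since $K^{C/d}\le e^C$, Theorems 5 and 7 give everything except the upper bound $\alpha^2+(d/n)\log(2+n/d)$. That bound is trivial for $n\le4d$. Otherwise put $\delta=\sqrt{d/n}$.

We cover $\mathcal P$ in $L^2$ at a scale $\lesssim\delta$. Replacing $W$ by $W'$ moves $p^*$ by at most $L\|W-W'\|_F^\beta$. So the matrices contribute $\lesssim d\log(1/\delta)$ to the logarithm of the covering number.

It suffices to approximate $w$ uniformly on $[-t,t]^r$ for a suitable $t\asymp\sqrt{\log(1/\delta)}$. The Hölder class on this cube has $\delta$-entropy $\lesssim(t\delta^{-1/\beta})^r$ [24]. This is $\lesssim d$, because $n\le d^{1+\beta/r}$ gives $\delta^{-r/\beta}\le\sqrt d$.

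Least squares over a finite class $\mathcal G$ of $[0,1]$-valued functions returns $\tilde p$ with
$$\mathbb E\|\tilde p-p^*\|_2^2\le C\Big(\min_{g\in\mathcal G}\|g-p^*\|_2^2+\frac{\log(2|\mathcal G|)}n\Big)$$
[25]. For our cover, this is $\lesssim(d/n)\log(2+n/d)$. Split $[0,1]$ into $K$ equal intervals and output their preimages under $\tilde p$. Now apply (7) to the rounding of $\tilde p$, using $K^{-2}\le1/n$. ∎

*Proof of Corollary 3.* In (a), $\sqrt{dA}/\log K\ge1/\alpha$, so $\kappa\le2$. In (b), $A=\log(1/\alpha)$ and $\sqrt{dA}\le\log K$, so $\kappa\asymp A$.

For (c), Theorem 7 and $\kappa\lesssim\log(1/\alpha)$ show that $\mathcal R_n\le C_0\alpha^2$ requires $K^{C/d}\gtrsim\alpha^{-2/\beta}/\log(1/\alpha)$. For small $\alpha$, this gives $\log K\gtrsim d\log(1/\alpha)$.

Conversely, let $\delta=\alpha^{1/\beta}$. Split $[-1/\delta,1/\delta]$ into at most $C\delta^{-2}$ intervals of length at most $\delta$, and add the two remaining half-lines. Use the product partition of $\mathbb R^d$, and let $q(x)$ be the Gaussian mean of the cell containing $x$. The coordinates of $X-q(X)$ are independent and centered, with variance at most $4\delta^2$. Hence $\mathbb E|W(X-q(X))|^2\le4r\delta^2$ for every $W$. Applying (7) to $g(x)=w(Wq(x))$ gives error $\lesssim\alpha^2$ with $(C\delta^{-2})^d$ sets. ∎

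## 6 Conclusions and Future Directions

Overlap can replace a learned representation, but only in part. For a small fixed target error $\varepsilon$ and a suitable tolerance independent of $d$, it reduces the number of label-free sets from more than $e^d$ to $\exp(\Theta(\sqrt d))$. However, with at most $e^d$ sets, the tolerance must be $\exp(-\Omega(\varepsilon^{-1/\beta}))$. Given a good representation, the construction of [1] needs only tolerance of order $\sqrt\varepsilon$. A representation therefore saves exponentially in precision as well as in the number of sets.

We have not closed the logarithmic gap in Theorem 1(ii), and our constants depend on $r$. It would be interesting to find the corresponding law when $r$ grows with $d$, and for inputs that are not Gaussian.

## A More Proofs

### A.1 Proof of Lemma 6

Let $a_j=\int\Delta\,h_j(\theta\cdot x)$ and $\tau=\sqrt k/\Lambda$. Then $\sum_ja_j^2\le1$ and $\int\Delta e_{t\theta}=\sum_ja_jt^j/\sqrt{j!}$. For $|t|\le\tau$, the terms with $j>2k$ contribute at most
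$$\Big(\sum_{j>2k}\frac{\tau^{2j}}{j!}\Big)^{1/2}\le\Big(\sum_{j>2k}(2/\Lambda^2)^j\Big)^{1/2}\le2^k\Lambda^{-2k}.$$
So the truncation at degree $2k$ is bounded by $3^k\Lambda^{-2k}$ on $[-\tau,\tau]$.

By Bernstein's growth inequality, a polynomial of degree $D$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^D$ on the unit disc. By Cauchy's estimate, so are its coefficients. Thus $|a_j|\tau^j/\sqrt{j!}\le18^k\Lambda^{-2k}$ for $j\le 2k$. For $j\le k$ we have $\sqrt{j!}/\tau^j\le\Lambda^k$, and the lemma follows. ∎

### A.2 Proof of (1)

We may assume $\xi\ne0$ and $\tau\le1/2$. The set $\{t\ge0:|\cos t|\le\tau\}$ consists of intervals of length $2\arcsin\tau\le2\pi\tau/3$. The $j$-th interval lies to the right of $[j\pi,j\pi+\pi/3]$. The density of $|\xi\cdot X|$ is nonincreasing, so the $j$-th interval has at most $2\tau$ times the probability of $[j\pi,j\pi+\pi/3]$. Sum over $j\ge0$. ∎

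### A.3 Proof of Lemma 10

Index the atoms generated by $\mathcal S$ by their membership vectors $v\in\{0,1\}^K$, and write $\gamma_v$ for their measures. Discard the atoms with $\gamma_v<2^{-K-3}$. This loses measure at most $1/8$.

For a family $\mathcal U$ of remaining atoms, put $\Sigma=\sum_{v\in\mathcal U}\gamma_vvv^\top$. The integer matrix $\sum_{v\in\mathcal U}vv^\top$ has eigenvalues at most $K2^K$, and the product of its nonzero eigenvalues is a positive integer. The matrix $\Sigma$ has the same range and dominates $2^{-K-3}$ times it. Hence every nonzero eigenvalue of $\Sigma$ is at least $\eta=2^{-K-3}(K2^K)^{-K}$.

Start with all remaining atoms. While some $v\in\mathcal U$ has $v^\top(\Sigma+\eta I)^{-1}v>M/2$, delete it and update $\Sigma$. By the matrix determinant lemma, this multiplies $\det(\Sigma+\eta I)$ by at most $e^{-\gamma_vM/2}$. The determinant always lies in $[\eta^K,(K+\eta)^K]$. So the total measure deleted is at most $(2K/M)\log(1+K/\eta)$, which is at most $1/8$ for $M=CK^3$.

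Let $\Omega$ be the union of the surviving atoms. Each $F\in V$ takes the value $c\cdot v$ on the surviving atom $v$, for some $c$ in the range of $\Sigma$. By Cauchy–Schwarz,
$$(c\cdot v)^2\le\tfrac M2\,c^\top(\Sigma+\eta I)c\le M\,c^\top\Sigma c=M\|F\|_2^2.\qquad∎$$

### A.4 Proof of Lemma 12

Put $y=\xi/\omega$, so that $|y|\le1$. By Hoeffding's lemma,
$$\Phi(v):=\log\mathbb E_\mu[e^{v\cdot y}\mid G]\le d+|v|^2/(2d).$$
Hence $\Phi(v)-|v|^2/d$ has a maximizer $v_*$. Comparison with $v=0$ gives $\Phi(v_*)\ge0$ and $|v_*|\le\sqrt2\,d$.

Let $\nu_0$ have density $e^{v_*\cdot y-\Phi(v_*)}$ relative to $\mu(\cdot\mid G)$. Then $\nu_0\le e^{3d}\mu$. With $\bar y=2v_*/d$, maximality gives, for every $h$,
$$\log\mathbb E_{\nu_0}e^{h\cdot(y-\bar y)}=\Phi(v_*+h)-\Phi(v_*)-2v_*\cdot h/d\le|h|^2/d .$$
So $\sqrt d\,(y-\bar y)$ is sub-Gaussian under $\nu_0$.

A ball of radius $s$ has volume at most $(2\pi es^2/d)^{d/2}$, and $y$ ranges over a cube of volume $(4/d)^{d/2}$. Thus
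$$\nu_0(|y-\bar y|<1/100)\le\big(e^3\sqrt{\pi e/2}/100\big)^d\le1/2.$$
Let $\nu$ be $\nu_0$ conditioned on the complementary event, and let $\bar\xi=\omega\bar y$. Conditioning at most doubles probabilities, and $|v\cdot\theta|\le100|v\cdot(y-\bar y)|$ for every $v$. ∎

### A.5 Proof of Lemma 13

We use Talagrand's comparison theorem [26] in its moment form; see [19, Section 8.6] and [17, Fact 2.4]. If $U_0$ is sub-Gaussian and $N$ is a seminorm with $N(v)\le D|v|$, then
$$\|N(U_0)\|_p\le C\big(\mathbb EN(X)+D\sqrt p\big)\qquad(p\ge1).$$
Centering is unnecessary, since $U_0$ can be multiplied by a random sign.

A change of measure with density at most $e^\ell$ increases $L^{2\ell}$ norms by a factor of at most $\sqrt e$. So, for $q\le2\ell$,
$$\|N(U)\|_q,\ \|N(U')\|_q\le C\big(\mathbb EN(X)+D\sqrt\ell\big).\tag{8}$$
In particular, $\|v\cdot U'\|_q\le C\sqrt\ell\,|v|$ and $\big\||U'|\big\|_q\le C\sqrt d$.

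Now take the seminorm $N(v)=\|v\cdot U'\|_q$. It has $D\le C\sqrt\ell$. With $X$ independent of $U'$, it also has $\mathbb EN(X)\le\|X\cdot U'\|_q\le C\sqrt{qd}$. Since $\|U\cdot U'\|_q=\|N(U)\|_q$, the claim follows from (8). ∎

### A.6 Proof of Lemma 14

Let $U=U_1+\dots+U_m$, with the $U_s$ independent and uniform on $[-\pi/\lambda,\pi/\lambda]$. Then $\mathbb Ee^{zU}\le e^{z^2/4}$ and $\mathbb EU^2\le1/6$. Define
$$v_\lambda(z)=\tfrac12e^{z^2/2}\,\mathbb Ee^{-(z-U)^2}.$$
The inequality $-(z-U)^2\le z^2/4-z(z-U)$ gives $v_\lambda\le1/2$. Jensen's inequality gives $v_\lambda(z)\ge\frac12e^{-z^2/2-1/6}\ge\frac13e^{-z^2/2}$.

The product of $v_\lambda$ and the standard normal density is proportional to the density of $Z=U+Z_0$, where $Z_0\sim N(0,1/2)$ is independent of $U$. For $j<m$, each monomial in the expansion of $Z^j$ omits some $U_s$. Since $\mathbb Ee^{i\lambda U_s}=0$, independence gives $\mathbb E[Z^je^{i\lambda Z}]=0$. ∎
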